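# Exact Argument Reduction with a Fused-Multiply-Add and Full-Precision Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boldo, Daumas and Li proved that one fused-multiply-add computes the reduced argument $x-zC_1$ exactly, provided that the last two bits of $C_1$ are zero and $x$ lies in a bounded range. We remove both restrictions at once. We also give a necessary and sufficient condition for exactness, and a closed formula for the range on which a given pair of constants is safe. This range is asymptotically optimal for every irrational constant. When a constant and its reciprocal are both correctly rounded to $p$ bits, all quotients up to $2^p/3$ are safe, and the factor $1/3$ is best possible. Finally, we give an exact second reduction step with five more bits of the constant and six operations instead of nine.

**Keywords.** Argument reduction, fma, exact subtraction, floating point arithmetic.

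## I. Introduction

An elementary function is usually evaluated by first subtracting from its argument $x$ a suitable multiple of a constant $C>0$, such as $\pi/2$ or $\ln 2$ [2]–[4]. Two floating point numbers (FPNs) $R\approx 1/C$ and $C_1\approx C$ are stored. The product $xR$ is rounded to a multiple $z$ of $2^{-N}$, where $2^N$ is the size of a table, and the reduced argument is

$$u=x-zC_1 .$$

If $u$ is a FPN, a fused-multiply-add (fma) returns it without error. We would like this to happen with $C_1$ as accurate as possible and for as many $x$ as possible.

Li, Boldo and Daumas [5] gave sufficient conditions that allow constants of almost full precision. The strongest general result we know is due to Boldo, Daumas and Li [1, Theorem 5]. In binary precision $p>3$, and apart from underflow, it states that $u$ is a FPN if

- $C_1$ is $1/R$ rounded to $p-2$ bits and is not a power of 2,
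- $z$ is the nearest multiple of $2^{-N}$ to $xR$, as computed by their algorithm,
- $|xR|\le 2^{p-N-2}-2^{-N}$.

These authors point out that their conditions are only sufficient, and leave the last two bits of $C_1$ for future work.

This paper settles that question. If $C_1$ is $1/R$ rounded to all $p$ bits, then $u$ is a FPN for **every** $R$ and **every** $x$ (Theorem 5). If $R$ and $C_1$ are the correct roundings of $1/C$ and $C$, then $u$ is a FPN for every $C$ as long as $|z|\le 2^{p-N}/3$, which covers the range of [1] (Theorem 6). Both results follow from an exact criterion (Theorem 4), and the ranges we obtain are optimal up to lower order terms (Theorems 7 and 8).

Our basic tool is standard: a small enough multiple of a power of 2 is a FPN. It explains why the remainder of a division is representable [8]. It is also used to justify reductions for one constant in one format, as in the work of Hubrecht, Jeannerod and Zimmermann [6] and in Ly's version of the Payne–Hanek method [7]. The use of continued fractions in argument reduction goes back to Kahan (see [9]). What is new here is the treatment of all constants, precisions and arguments, together with the converse statements. Unlike those of [1], our proofs have not been machine-checked.

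Section II gives two criteria for exact subtraction, and Section III discusses the computation of $z$. Section IV contains the results on $u$. Section V treats the second reduction step, and Section VI concludes. The appendix covers twice-rounded quotients and other radices.

**Notation.** Throughout, $p\ge4$, and a FPN is a number $M2^e$ with $M,e$ integers and $|M|\le 2^p$. The exponent is unbounded; underflow is discussed after Theorem 5, and overflow is assumed not to occur. We write $\circ$ for rounding to nearest, $\circ_m$ for rounding to nearest on $m$ bits, and $\triangle$ for rounding upward. If $2^e\le|y|<2^{e+1}$, then $\operatorname{ulp}(y)=2^{e-p+1}$. For a dyadic number $y\neq0$, $\operatorname{uls}(y)$ is the power of 2 such that $y/\operatorname{uls}(y)$ is an odd integer. Thus

$$y\text{ is a FPN}\iff |y|\le 2^p\operatorname{uls}(y),\tag{1}$$

and equality never occurs on the right. Finally, $d(y)$ is the distance from $y>0$ to the nearest power of 2.

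## II. Exact Subtraction Criteria

Sterbenz's theorem [10] says that the difference of two FPNs within a factor 2 of each other is a FPN. The product $zC_1$ may have $2p$ bits, so we need a version in which only one operand is a FPN.

> **Theorem 1.** Let $x$ be a FPN and $y$ a dyadic number with $0<y\le 2x$. Then $x-y$ is a FPN if and only if $|x-y|\le 2^p\operatorname{uls}(y)$.

*Proof.* We have $|x-y|\le x\le 2^p\operatorname{uls}(x)$. If also $|x-y|\le2^p\operatorname{uls}(y)$, then $x-y$ is a multiple of $\mu=\min(\operatorname{uls}(x),\operatorname{uls}(y))$ of magnitude at most $2^p\mu$, hence a FPN. Otherwise $\operatorname{uls}(x)>\operatorname{uls}(y)$. Then $\operatorname{uls}(x-y)=\operatorname{uls}(y)$, and $x-y$ is not a FPN by (1). ∎

When $z$ is a power of 2, $x$ may be smaller than $zC_1/2$. The next theorem says exactly how far Sterbenz's interval extends downward.

> **Theorem 2.** Let $y>0$ be a FPN. Then $T=y-d(y)$ is a FPN, and $x-y$ is a FPN for every FPN $x$ in $[T/2,\,2y]$. It is not a FPN for $x=T^-/2$, where $T^-$ is the FPN preceding $T$.

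*Proof.* Scale so that $2^{p-1}<y\le2^p$. Then $y$ is an integer, and $T=\max(2^{p-1},\,2y-2^p)$ is an even integer in $[2^{p-1},2^p]$.

If $y/2\le x\le 2y$, then $|x-y|\le y\le2^p\operatorname{uls}(y)$ and Theorem 1 applies. If $T/2\le x<y/2$, then $x\ge2^{p-2}$, so $x$ is a multiple of $1/2$. As $0<y-x\le y-T/2\le2^{p-1}$, the difference is a FPN.

Now let $x=T^-/2$. If $T=2^{p-1}$, then $x=2^{p-2}-1/4$, and $y-x$ is an odd multiple of $1/4$ larger than $2^{p-2}$. If $T>2^{p-1}$, then $y-x=2^{p-1}+1/2$. By (1), neither is a FPN. ∎

## III. About the Algorithms for $z$

Fix a positive FPN $R$. We need only one property of $z$, and it involves neither $N$ nor a bound on $x$. We call a pair of FPNs $(x,z)$ **admissible** if

$$z=0\qquad\text{or}\qquad |xR-z|\le\tfrac12\operatorname{uls}(z).$$

Its **index** is $k=|z|/\operatorname{uls}(z)$, an odd integer smaller than $2^p$. When $z=0$ we set $k=0$; then $u=x$ and there is nothing to prove. If $z$ is a multiple of $2^{-N}$, then $k\le 2^N|z|$.

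The usual ways of computing $z$ all give admissible pairs. The first one below is the shifting technique of [3], used in [1] with $\sigma=3\cdot2^{p-N-2}$. We write $\operatorname{rint}$ for rounding to the nearest integer, with ties to even.

> **Theorem 3.** Assume that $x$ is a FPN and that $z$ is obtained in one of these ways:
>
> - (a) $z=\circ(xR+\sigma)-\sigma$, where either $\sigma=3\cdot2^{p-N-2}$ and $|xR|\le2^{p-N-2}$, or $\sigma=\pm2^{p-N-1}$ has the sign of $x$ and $|xR|\le2^{p-N-1}$;
> - (b) $z=\circ(xR)$, where $|xR|\ge2^{p-N-1}$;
> - (c) $z=2^{-N}\operatorname{rint}(2^N\circ(xR))$, with no condition on $x$.
>
> Then $z$ is a multiple of $2^{-N}$ and $(x,z)$ is admissible. In (c), the product may be rounded in any direction if $|xR|\le2^{p-N-1}$.

*Proof.* By scaling we may take $N=0$.

In (a), $|xR+\sigma|$ lies in $[2^{p-1},2^p]$, where the FPNs are the integers. So $z$ is an integer with $|z|\le2^{p-1}$ and $|xR-z|\le1/2$.

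In (b), $z$ is a multiple of $\operatorname{ulp}(xR)\ge1$, and $|xR-z|\le\operatorname{ulp}(xR)/2$.

Case (c) reduces to (b) if $|xR|>2^{p-1}$. Otherwise let $y$ be $xR$ rounded in any direction. All multiples of $1/2$ in $[-2^{p-1},2^{p-1}]$ are FPNs, so $|y-xR|<1/2$. If $|y-z|<1/2$, monotonicity of rounding gives $|xR-z|<1/2$. If $|y-z|=1/2$, then $z$ is even and $|xR-z|<1$. In both cases the pair is admissible. ∎

Thus an admissible $z$ is available for every $x$, either from (a) and (b) or from (c) alone.

## IV. Main Results

Let $R$ and $C_1$ be positive FPNs, and set

$$\rho=1/R,\qquad \delta=RC_1-1,\qquad L=2^pR\operatorname{uls}(C_1).$$

We suppose that $|\delta|\le1/4$. The safe range will be given by

$$K=\frac{L-1/2}{|\delta|}=\frac{2^p\operatorname{uls}(C_1)-\rho/2}{|\rho-C_1|},\tag{2}$$

with $K=\infty$ if $\delta=0$. By (1), $L>RC_1\ge3/4$. Hence, for $\delta\ne0$,

$$K>\frac1{4|\delta|}\ge1.\tag{3}$$

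We say that an admissible pair is **exact** if $x-zC_1$ is a FPN. We denote by $k^*$ the smallest index of an admissible pair that is not exact, with $k^*=\infty$ if there is none.

Admissibility, index and exactness are unchanged when $x$ and $z$ are both multiplied by $\pm2^j$. They are also unchanged, as are $\delta$, $L$ and $K$, when $x$, $C_1$ and $\rho$ are all multiplied by $2^j$. For $z\ne0$ we may therefore assume that

$$z=k\text{ is odd and positive},\qquad xR=k+s,\qquad |s|\le1/2 .$$

We treat $k=1$ and $k\ge3$ separately.

*a) Index 1.* The arguments concerned are the FPNs $x$ in $[\rho/2,3\rho/2]$. They satisfy $x\le2C_1$, because $RC_1\ge3/4$. Let $T=C_1-d(C_1)$, and consider the condition $\triangle(\rho)\ge T$, that is,

$$C_1-\triangle(1/R)\le d(C_1).\tag{4}$$

If (4) holds, then $2x\ge\triangle(\rho)\ge T$, and the pair is exact by Theorem 2. If (4) fails, then $\rho\le T^-$. The FPN $x=T^-/2$ then satisfies $1/2\le xR\le RC_1/2\le5/8$. So $(x,1)$ is admissible, and it is not exact by Theorem 2.

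*b) Index $k\ge3$.* Here $2x\ge(2k-1)\rho\ge\frac53k\rho\ge kC_1$, so Theorem 1 applies to $y=kC_1$. As $k$ is odd, the pair is exact if and only if $|x-kC_1|\le2^p\operatorname{uls}(C_1)$. Since $R(x-kC_1)=s-k\delta$, this is equivalent to

$$|s-k\delta|\le L.\tag{5}$$

Inequality (5) holds whenever $1/2+k|\delta|\le L$, that is, whenever $k\le K$.

Undoing the scaling, we have proved the following criterion.

> **Theorem 4 (exactness criterion).** Assume
>
> - $R$ and $C_1$ are positive FPNs,
> - $|RC_1-1|\le1/4$.
>
> Then
>
> 1. all admissible pairs of index 1 are exact if and only if (4) holds;
> 2. an admissible pair of index at least 3 is exact if and only if $|x-zC_1|\le2^p\operatorname{uls}(z)\operatorname{uls}(C_1)$;
> 3. if (4) holds, every admissible pair of index at most $K$ is exact.

To validate a pair of constants, it is thus enough to check (4) and evaluate $K$. If moreover $K\ge2^p$, no bound on $x$ is needed.

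*c) Constants obtained from $1/R$.* Let $C_1=\circ_{p-q}(\rho)$ with $0\le q\le p-2$, and scale so that $2^{p-1}\le\rho<2^p$. Then $C_1$ is a multiple of $2^q$ in $[2^{p-1},2^p]$, and $|\rho-C_1|\le2^{q-1}$. So $|\delta|\le2^{q-p}\le1/4$, and (2) gives

$$K\ge\frac{2^{p+q}-2^{p-1}}{2^{q-1}}\ge2^p .$$

If $q=0$ or $RC_1\le1$, then $C_1\le\triangle(\rho)$ and (4) holds. If $C_1$ is not a power of 2, then $d(C_1)\ge2^q\ge C_1-\rho$ and (4) holds again. Theorem 4 now gives our main theorem.

> **Theorem 5 (all bits, all arguments).** Assume
>
> - $R$ is a positive FPN,
> - $C_1=\circ_{p-q}(1/R)$ with $0\le q\le p-2$,
> - $q=0$, or $C_1$ is not a power of 2, or $RC_1\le1$,
> - $(x,z)$ is admissible.
>
> Then $x-zC_1$ is a FPN.

In particular, with $C_1=\circ(1/R)$ and $z$ computed as in Theorem 3, the fma never commits a rounding error. For $|xR|>2^{p-N}$, the result is exact but may be as large as about $2^{-p}|x|$, so further reduction may be needed.

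The third hypothesis is necessary. If $C_1$ is a power of 2 and $RC_1>1$, then $RC_1\ge1+2^{1-p}$. Hence $\triangle(\rho)\le(1-2^{-p})C_1$, and (4) fails.

Underflow is easy to account for. Let $\lambda$ be the smallest positive number of a format with gradual underflow. A FPN belongs to this format exactly when it is a multiple of $\lambda$. If $x$ is in the format and $z$ is a multiple of $2^{-N}$, then $x-zC_1$ is a multiple of $\lambda$ as soon as

$$2^{-N}\operatorname{uls}(C_1)\ge\lambda.\tag{6}$$

The proof of Theorem 3 remains valid if $2^{-N}\ge\lambda$ in cases (a) and (b), and if $2^{-N-1}\ge\lambda$ in case (c). The hypotheses of [1] imply $C_1\ge2^{p-q+N-1}\lambda$, which gives (6) because $C_1<2^{p-q}\operatorname{uls}(C_1)$. So Theorem 5 contains Theorems 4, 5 and 8 of [1].

*d) Correctly rounded constants.* The number $\circ(1/\circ(1/C))$ is not always the FPN nearest to $C$. We therefore also consider $R=\circ(1/C)$ with $C_1=\circ(C)$. Scale so that $2^{p-1}\le C<2^p$. Then $C_1$ is an integer, $2^{p-1}\le\rho\le2^p$, and $|R-1/C|\le2^{-2p}$. It follows that

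$$|\rho-C|=\rho\,C\,|R-1/C|<1,\qquad |\rho-C_1|<3/2.\tag{7}$$

So $|\delta|<3\cdot2^{-p}<1/4$, and (2) gives $K>2^p/3$.

It remains to check (4). The integer $\triangle(\rho)$ exceeds $C_1-3/2$, so $C_1-\triangle(\rho)\le1$. This is enough unless $C_1$ is a power of 2. If $C_1=2^{p-1}$, then $C_1\le\rho$. If $C_1=2^p$, then $C\ge2^p-1/2$, so $1/C<2^{-p}+2^{-2p}$ and $\rho=2^p=C_1$. Hence (4) always holds.

For $R=\circ(1/C_1)$, we apply the same argument with $C_1$ in place of $C$. Then (7) gives $|\rho-C_1|<1$, and so $K>2^{p-1}$. This proves the next theorem.

> **Theorem 6 (correctly rounded constants).** Assume
>
> - $C$ is a positive real number and $C_1=\circ(C)$,
> - $(x,z)$ is admissible, with index $k$,
> - either $R=\circ(1/C)$ and $k\le2^p/3$, or $R=\circ(1/C_1)$ and $k\le2^{p-1}$.
>
> Then $x-zC_1$ is a FPN.

The range of [1] has $k\le2^{p-2}$. On that range, the most accurate constants can always be used.

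Table I covers $\pi$ and $\ln2$. Every entry in its rows $1/R-\circ(C)$ is below $1/2$ in magnitude. So $\circ(C)=\circ(1/R)$ in these eight cases, and Theorem 5 applies to the correctly rounded constants for all $x$.

**Table I.** Errors in units of $\operatorname{ulp}(C)$, with $R=\circ(1/C)$.

| $C$ | Quantity | $p=24$ | $p=53$ | $p=64$ | $p=113$ |
|---|---|---|---|---|---|
| $\pi$ | $C-C_1$ in [1] | −1.37 | 0.28 | 0.77 | 0.23 |
| | $C-\circ(C)$ | −0.37 | 0.28 | −0.23 | 0.23 |
| | $1/R-\circ(C)$ | 0.16 | −0.16 | −0.25 | −0.10 |
| $\ln2$ | $C-C_1$ in [1] | −0.03 | −0.79 | −0.21 | −2.07 |
| | $C-\circ(C)$ | −0.03 | 0.21 | −0.21 | −0.07 |
| | $1/R-\circ(C)$ | 0.12 | 0.30 | −0.46 | 0.40 |

*e) Failure just beyond $K$.* To violate (5) with $k$ close to $K$, we need a FPN $x$ for which $k$ is odd and $s$ is close to $\pm1/2$. Let $m\in[1,2)$ be the significand of $R$, so that $m/R$ is a power of 2. Let $a/Q$ be an irreducible fraction with $Q\ge6$ and $|m-a/Q|\le Q^{-2}$. Put

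$$K'=K(1+24/Q),\qquad K^+=K'+4Q+1,$$

and suppose that $K^+\le2^p$. In particular, $\delta\ne0$. Define

$$I=\left(\tfrac34-\tfrac3Q,\ \tfrac34\right)\ \text{ if }\delta<0,\qquad I=\left(\tfrac14,\ \tfrac14+\tfrac3Q\right)\ \text{ if }\delta>0 .$$

Let $X_0$ be the least integer with $2X_0m\ge K'+1/2$. Modulo 1, the $Q$ numbers $X_0m+ia/Q$, for $0\le i<Q$, are equally spaced. One of them therefore lies in the closed middle third of $I$. For this $i$ we have $|im-ia/Q|<1/Q$. So, with $X=X_0+i$, the fractional part of $Xm$ lies in $I$.

Take $x=2Xm/R$ and $k=2\lfloor Xm\rfloor+1$. For some $w$ with $0<w<6/Q\le1$, the number $s=xR-k$ equals $1/2-w$ if $\delta<0$, and $-1/2+w$ if $\delta>0$. In particular $|s|<1/2$. Moreover,

$$K'+\tfrac12\le2Xm<K'+\tfrac12+4Q,$$

so $K'<k<K^+$ and $X<2^p$. Thus $x$ and $k$ are FPNs, the pair $(x,k)$ is admissible, and $k\ge3$ by (3). Using (3) once more,

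$$|s-k\delta|\ge k|\delta|+\tfrac12-w>K|\delta|+\tfrac6Q+\tfrac12-w>L .$$

By (5), the pair is not exact. We have proved the following converse to Theorem 4.

> **Theorem 7 (first failure).** Assume
>
> - $R$ and $C_1$ are positive FPNs with $|RC_1-1|\le1/4$,
> - the significand of $R$ is within $Q^{-2}$ of an irreducible fraction with denominator $Q\ge6$,
> - $K^+=K(1+24/Q)+4Q+1\le2^p$.
>
> Then $k^*<K^+$.

Since $|s|<1/2$, the failure does not depend on a tie-breaking rule. On input $2^{-N}x$, whichever of methods (a) and (b) applies returns $z=2^{-N}k$.

> **Theorem 8 (optimality).**
>
> 1. Let $C>0$ be irrational and $\varepsilon>0$. For each $p$ choose FPNs $R$ and $C_1$, so that $R\to1/C$ and $C_1\to C$ as $p\to\infty$. Then $K<k^*\le(1+\varepsilon)K$ for every sufficiently large $p$ such that $(1+\varepsilon)K\le2^p$.
> 2. For $C_1=\circ(C)$ and $R=\circ(1/C)$, the minimum of $k^*$ over all $C>0$ is $2^p/3+O(2^{p/2})$.
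> 3. For $C_1=\circ(C)$ and $R=\circ(1/C_1)$, this minimum is $2^{p-1}+O(2^{2p/3})$.

*Proof.* In part 1, $\delta\to0$ and $d(C_1)\to d(C)>0$. So (4) holds for large $p$, which gives $K<k^*$. Also $K\to\infty$ by (3). The significand of $1/C$ is irrational, so it has a convergent $a/Q$ with $Q\ge\max(6,48/\varepsilon)$, at distance strictly less than $Q^{-2}$. For large $p$ this fixed fraction is also within $Q^{-2}$ of the significand of $R$, and $4Q+1\le\varepsilon K/2$. Then $K^+\le(1+\varepsilon)K$, and Theorem 7 applies.

The lower bounds in parts 2 and 3 are given by Theorem 6. For the upper bounds, put $\phi(n)=n^2/(2^p+n)$, so that

$$\frac{2^{2p}}{2^p+n}=2^p-n+\phi(n).$$

For an integer $b$ with $1\le b\le2^{p/2}$, take $R=(2^p+2b)2^{-2p}$. Then $\rho=2^p-2b+\phi(2b)$, and $R=\circ(1/C)$ whenever

$$2^p-2b-1+\phi(2b+1)<C<2^p-2b+1+\phi(2b-1).\tag{8}$$

The significand of $R$ is $1+b2^{1-p}$. It is within $Q^{-2}$ of $(Q+1)/Q$ for $Q=\lfloor2^{p-1}/b\rfloor$.

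For part 2, take the largest $b$ with $(2b+1)^2\le2^{p-1}$, and let $C_1=2^p-2b-1$. Since $\phi(2b+1)<1/2$, any $C$ slightly below $C_1+1/2$ satisfies (8) and rounds to $C_1$. Here $C_1$ is odd, and

$$\rho-C_1=1+\phi(2b)=3/2-O(2^{-p/2}).$$

By (2), $K=2^p/3+O(2^{p/2})$. As $Q$ is of order $2^{p/2}$, the same estimate holds for $K^+$, and Theorem 7 applies for large $p$.

For part 3, take $b=\lfloor2^{p/3}\rfloor$ and $C=C_1=2^p-2b+1$, which satisfies (8) for large $p$. Again $C_1$ is odd, and $C_1-\rho=1-O(2^{-p/3})$. As $Q$ is of order $2^{2p/3}$, both $K$ and $K^+$ are $2^{p-1}+O(2^{2p/3})$, and Theorem 7 applies. ∎

The bound $2^p/3$ is already nearly attained in single precision. Let $p=24$, $N=0$ and $C=16774321.4996$, so that $C_1=16774321$ and $R=8390055\cdot2^{-47}$. For $x=5597236\cdot2^{24}$, the integer nearest to $xR$ is $z=5598201<0.3337\cdot2^{24}$. Then $x-zC_1=16778455$, which is odd and larger than $2^{24}$.

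## V. Getting a More Accurate Second Step

When $u$ is not accurate enough, a second constant $C_2\approx C-C_1$ is used, and $u-zC_2$ is wanted as an exact sum of two FPNs. The general algorithm of Boldo and Muller [11] takes 20 operations. Theorem 6 of [1] lowers this to 9, when $C_1$ has $p-2$ bits and $C_2$ is a multiple of $2^{4-p}\operatorname{ulp}(C_1)$.

The algorithm below works with a full-precision $C_1$ and takes 6 operations after $u$. The lines for $t_1$ and $t_2$ are Dekker's Fast2Sum [12]. The lines for $v_1$, $t_1$ and $t_3$ are a known way to recover the error of an fma when $u-v_1$ is a FPN, which need not be the case here.

**Algorithm V.1 (second reduction step).**

$$\begin{aligned}
u&=\circ(x-zC_1),\\
v_1&=\circ(u-zC_2),\\
t_1&=\circ(u-v_1),\\
t_2&=\circ(\circ(u-t_1)-v_1),\\
t_3&=\circ(t_1-zC_2),\\
v_2&=\circ(t_2+t_3).
\end{aligned}$$

> **Theorem 9.** Assume
>
> - $C>0$, $R=\circ(1/C)$ and $C_1=\circ(C)$,
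> - $C_2$ is a multiple of $2^{-p-1}\operatorname{ulp}(C)$ with $|C_2|\le\operatorname{ulp}(C)/2$,
> - $x$ is a FPN and $z$ is a multiple of $2^{-N}$,
> - $|xR-z|\le2^{-N-1}$ and $|z|\le2^{p-N-2}$.
>
> Then Algorithm V.1 gives $v_1+v_2=x-zC_1-zC_2$, and $v_1$ is this number rounded to nearest.

We may take for $C_2$ the multiple of $2^{-p-1}\operatorname{ulp}(C)$ nearest to $C-C_1$. Then

$$|C-C_1-C_2|\le2^{-p-2}\operatorname{ulp}(C),$$

compared with $2^{3-p}\operatorname{ulp}(C_1)$ in [1]. This is a gain of five bits.

*Proof.* If $z=0$, then $v_1=x$ and $v_2=0$. Suppose $z\ne0$, and scale so that $N=0$ and $\operatorname{ulp}(C)=1$. By Theorem 6, $u=x-zC_1$. Since $|x|\ge\rho/2\ge2^{p-2}$, both $x$ and $u$ are multiples of $1/2$.

Rounding preserves multiples of a power of 2, so every quantity in the algorithm is a multiple of $2^{-p-1}$. Such a multiple is a FPN if its magnitude is at most $1/2$. By (7),

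$$|u|\le2^{p-1}+\tfrac32\,2^{p-2},\qquad |zC_2|\le2^{p-3},\qquad |u-zC_2|\le2^p .$$

Let $e=u-zC_2-v_1$ and $f=u-v_1-t_1$ be the rounding errors in $v_1$ and $t_1$. Then $|e|\le1/2$, so $e$ is a FPN. Also $t_1-zC_2=e-f$. We must show that $v_2=e$.

If $f=0$, then $u-t_1=v_1$. So $t_2=0$ and $v_2=t_3=e$.

If $f\ne0$, let $\mu=\operatorname{ulp}(u-v_1)$. Then $|f|\le\mu/2$, and $\mu\le1/4$ because $|u-v_1|=|zC_2+e|<2^{p-2}$. Both $u$ and $t_1$ are multiples of $\mu$. The FPN $v_1$ is not, since $u-v_1$ would otherwise be a FPN. It follows that $|v_1|<2^{p-1}\mu$, and hence $|e|\le\mu/2$.

Now $u-t_1=v_1+f$ is a multiple of $\mu$ of magnitude less than $2^p\mu$, so it is computed exactly. Since $|f|$ and $|e-f|$ are at most $1/4$, we get $t_2=f$ and $t_3=e-f$. Therefore $v_2=e$. ∎

The proof also shows that gradual underflow is harmless if $C_2$ is in the format and $2^{-N-p-1}\operatorname{ulp}(C)\ge\lambda$.

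## VI. Conclusions

Exact argument reduction with an fma requires no zero bits at the end of $C_1$. With $C_1=\circ(1/R)$, it requires no bound on the argument either. With $C_1=\circ(C)$, it is guaranteed up to index $2^p/3$ or $2^{p-1}$, depending on the choice of $R$, and neither leading constant can be raised.

For any other pair of constants with $|RC_1-1|\le1/4$, condition (4) and the number $K$ give a safe range that can be checked in advance. Theorem 7 bounds how much larger the true range can be. The second step also becomes both cheaper and more accurate. A formal verification of these results, in the manner of [1], remains to be done.

## Appendix

The threshold $2^p/3$ concerns all admissible pairs. Method (c) of Theorem 3 rounds twice, and this happens to avoid the worst pairs.

> **Theorem 10.** Assume
>
> - $C>0$, $R=\circ(1/C)$ and $C_1=\circ(C)$,
> - $x$ is a FPN with $|xR|\le2^{p-N-1}$,
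> - $z=2^{-N}\operatorname{rint}(2^N\circ(xR))$, with the product rounded to nearest.
>
> Then $x-zC_1$ is a FPN.

*Proof.* Scale so that $N=0$ and $\operatorname{ulp}(C)=1$. Then $|z|\le2^{p-1}$. If $z$ is even or $|z|\le2^{p-2}$, the index is at most $2^{p-2}$ and Theorem 6 applies.

Otherwise $z$ is odd and $|xR|$ lies in $[2^{p-2},2^{p-1}]$, where the FPNs are the multiples of $1/2$. Since $\operatorname{rint}$ sends ties to even integers, $\circ(xR)=z$, and so $|xR-z|\le1/4$. By (7),

$$|x-zC_1|\le\rho/4+\tfrac32|z|\le2^p .$$

Part 2 of Theorem 4 completes the proof. ∎

The case $q=0$ of Theorem 5 extends to every radix, with one exception. In the next statement, FPNs and $\circ$ refer to $p$ digits in an integer radix $\beta\ge2$.

> **Theorem 11.** Assume
>
> - $x$ and $R>0$ are FPNs, and $C_1=\circ(1/R)$,
> - $z=k\beta^j$ with $k,j$ integers, $|k|\le\beta^p$ and $|xR-z|\le\beta^j/2$,
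> - $C_1$ is not twice a power of $\beta$, or $RC_1\le1$.
>
> Then $x-zC_1$ is a FPN.

*Proof.* We may assume $j=0$, $k\ge1$ and $\beta^{p-1}\le\rho<\beta^p$. Then $C_1$ is an integer with $|\rho-C_1|\le1/2$. If $x\ge\beta^{p-1}$, then $x-kC_1$ is an integer of magnitude at most $\rho/2+k/2\le\beta^p$, hence a FPN.

Otherwise $(k-1/2)\rho\le x<\beta^{p-1}$. This forces $k=1$ and $\rho<2\beta^{p-1}$. The last hypothesis then excludes $C_1=2\beta^{p-1}$, so $C_1\le2\beta^{p-1}-1$. Since $x\ge\rho/2\ge\beta^{p-2}$, the difference $C_1-x$ is a multiple of $1/\beta$. It satisfies

$$0<C_1-x\le C_1/2+1/4\le\beta^{p-1},$$

so it is a FPN. ∎

The exception does occur in decimal arithmetic. With $p=4$, take $R=0.5001$, $C_1=2$ and $x=0.9999$. Then $z=1$, and $x-zC_1=-1.0001$ needs five digits.
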